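# The Size and Strength of Kronecker Product Constraints for Two Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite relaxations of the product $xy^T$, where $x$ and $y$ lie in the unit ball of $\mathbb{R}^n$, $n\ge2$. The Kronecker product (KSOC) constraint for this problem is a linear matrix inequality of order $(n+1)^2$. We construct an inequality of order $\lceil 2\sqrt n\rceil^2$, with $O(n^2)$ auxiliary variables, that implies it and is strictly stronger for $n\ge3$. We then ask how strong a relaxation of a given total order can be. Strength is measured by the *gap*: the least factor by which the Cauchy–Schwarz product of the two constraints must be weakened to hold on the relaxation, in the worst case over their Lorentz-equivalent forms. The gap is one exactly for the convex hull. Together with the Shor constraint, the new inequality has gap at most 3 and total order $6n+O(\sqrt n)$, while every relaxation of total order $k$ has gap at least $3-150(k/n^2)^{1/8}$. For fixed $\gamma$, the least order needed for gap at most $\gamma$ is therefore $\Theta(n^2)$ if $1\le\gamma<3$ and $\Theta(n)$ if $\gamma\ge3$.

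**Keywords:** semidefinite programming, Kronecker product, Lorentz separable cone, extension complexity, trust region subproblem.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

Let $x,y\in\mathbb{R}^n$, $n\ge2$, and define

$$G(x)=\begin{pmatrix}I&x\\x^T&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&y^T\\x&V\end{pmatrix}.$$

The second-order cone (SOC) constraints $\|x\|\le1$ and $\|y\|\le1$ imply $G(x)\otimes G(y)\succeq0$. Writing $V_{ij}$ in place of each $x_iy_j$ gives a linear matrix inequality (LMI) $K(Z)\succeq0$, the *KSOC constraint* of Anstreicher [1]. It is valid on

$$\mathcal H=\operatorname{conv}\{Z: V=xy^T,\ \|x\|\le1,\ \|y\|\le1\}.$$

Let $\mathcal L\subset\mathbb{R}^{n+1}$ be the Lorentz cone, let $J=\operatorname{Diag}(1,-1,\dots,-1)$, and let $\mathcal G$ be the group of matrices $S$ with $S^TJS=J$ and $S\mathcal L=\mathcal L$. We need two known facts, due to Loewy and Schneider [12] and to Hildebrand [7], respectively; for the second see also [5, Proposition 2]. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms.

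**Proposition 1.** *The convex cone $\{F:F\mathcal L\subseteq\mathcal L\}$ is generated by $\mathcal G$ and the matrices $ab^T$ with $a,b\in\partial\mathcal L$. The set $\mathcal H$ is a linear image of an affine section of the cone of $n^2\times n^2$ positive semidefinite (PSD) matrices.*

A *relaxation* is a convex set $\mathcal R\supseteq\mathcal H$ of matrices $Z$ of the above form. It has *order $k$* if it is the projection of a set defined by linear equations and one $k\times k$ LMI. Any number of auxiliary variables is allowed, and the orders of several LMIs add. For $f=(1,x^T)F(1,y^T)^T$, we say that $\mathcal R$ *implies* $f\ge0$ if $F\bullet Z\ge0$ for all $Z\in\mathcal R$.

A ball can be written as an SOC constraint in many ways. For $S,T\in\mathcal G$ put

$$\begin{pmatrix}s\\u\end{pmatrix}=S\begin{pmatrix}1\\x\end{pmatrix},\qquad \begin{pmatrix}t\\v\end{pmatrix}=T\begin{pmatrix}1\\y\end{pmatrix}.\tag{1}$$

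Our constraints are then equivalent to $\|u\|\le s$ and $\|v\|\le t$, and their Cauchy–Schwarz product is $u^Tv\le st$. The *gap* of $\mathcal R$ is the least $\gamma\in[1,\infty]$ such that $\mathcal R$ implies

$$u^Tv\le\gamma\, st\qquad\text{for all }S,T\in\mathcal G.\tag{2}$$

This is the worst bound that $\mathcal R$ gives for the problems $\max u^Tv/(st)$, whose true value is one.

**Example 1.** The Reformulation-Linearization Technique (RLT) multiplies an affine function of $x$ by an affine function of $y$, each nonnegative on the ball. The resulting *RLT constraints* are together equivalent to the SOC-RLT constraints of [4]. They admit $x=y=0$, $V=I$, so their gap is at least $n$.

**Example 2.** The KSOC constraint has order $(n+1)^2$. It implies all RLT constraints [1], because $(-a^T,1)G(x)(-a^T,1)^T=2(1-a^Tx)$ when $\|a\|=1$. At $x=y=0$, a symmetric permutation brings $K(Z)$ to the form

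$$\begin{pmatrix}I&\operatorname{vec}V\\ (\operatorname{vec}V)^T&1\end{pmatrix}\oplus\begin{pmatrix}I&V\\V^T&I\end{pmatrix},$$

which is PSD if and only if $\|V\|_F\le1$. Taking $V=I/\sqrt n$ shows that the gap is at least $\sqrt n$.

**Example 3.** The set $\mathcal H$ has order $n^2$ and gap one, and no other relaxation has gap one. Indeed, $F\bullet Z\ge0$ is valid on $\mathcal H$ exactly when $F\mathcal L\subseteq\mathcal L$. The matrix $S^TJT$ of $st-u^Tv$ ranges over $\mathcal G$, and the rank-one generators in Proposition 1 are limits of positive multiples of elements of $\mathcal G$.

In Examples 2 and 3 the order is quadratic in $n$. For this reason KSOC is imposed through cuts in [1], and the exact description is reported in [5] to be impractical beyond about $n=30$. It is natural to ask how much of their strength requires this size. In Section 2 we show that linear order suffices to imply KSOC and to reach gap 3. In Section 3 we show that every fixed gap below 3 requires quadratic order.

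## 2 Folded KSOC constraints

In this section we construct a relaxation of order $O(n)$ that implies KSOC. Relations between KSOC and other products of SOC constraints are studied by Jiang and Li [8]. The closest earlier result concerns Euclidean balls in a single variable $x$. For that case Kılınç-Karzan and Sun [9] prove that Burer's lifted relaxation [3] implies the KSOC constraints. That relaxation uses the fact that all constraints have the same quadratic part. Here no relation between $x$ and $y$ is assumed.

We start from a known small lift of the ball; see [15, Example 1.5] and [10]. Let $pq\ge n$, pad $x$ with zeros, and let $\operatorname{mat}(x)$ be the $p\times q$ matrix obtained by filling in the columns one after another. Then $\|x\|\le1$ if and only if there is a symmetric $q\times q$ matrix $W$ with

$$\widehat G(x,W)=\begin{pmatrix}I_p&\operatorname{mat}(x)\\ \operatorname{mat}(x)^T&W\end{pmatrix}\succeq0,\qquad\operatorname{tr}W=1.$$

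Use the trace equation to eliminate $W_{qq}$, which leaves $r=q(q+1)/2-1$ free entries. In $\widehat G(x,W)\otimes\widehat G(y,W')$, replace $x_iy_j$ by $V_{ij}$ and every other product of two variables by a new variable. The result is a valid LMI $\widehat K\succeq0$ of order $(p+q)^2$, with $r(2n+2+r)$ variables besides $Z$. We call it the *folded KSOC constraint*.

**Theorem 1.** *If $pq\ge n$, then $\widehat K\succeq0$ implies $K(Z)\succeq0$. If also $p<n$, then some $Z$ with $K(Z)\succeq0$ cannot be extended to a solution of $\widehat K\succeq0$.*

*Proof.* For the coordinate vectors $e_i\in\mathbb{R}^q$ let

$$E_i=\begin{pmatrix}e_i^T\otimes I_p&0\\0&e_i\end{pmatrix},$$

with the columns that belong to padded coordinates deleted. The matrix $E_i^T\widehat G(x,W)E_i$ contains the $i$th group of coordinates of $x$, the corresponding part of the identity, and $W_{ii}$ in the last diagonal position. Since $\operatorname{tr}W=1$, we have $\sum_iE_i^T\widehat G(x,W)E_i=G(x)$ identically in $x$ and $W$. Taking the Kronecker product of two such identities and linearizing gives

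$$K(Z)=\sum_{i,j=1}^q(E_i\otimes E_j)^T\,\widehat K\,(E_i\otimes E_j),$$

which proves the first claim.

For the second, let $m$ and $m'$ be the first rows of $\operatorname{mat}(x)$ and $\operatorname{mat}(y)$, regarded as vectors. Let $f_0$ be the first coordinate vector of $\mathbb{R}^{p+q}$, and $f_1,\dots,f_q$ the last $q$. Evaluate the quadratic form of $\widehat G(x,W)\otimes\widehat G(y,W')$ at $f_0\otimes f_0-\sum_{i\geq1}f_i\otimes f_i$ and at each $f_i\otimes f_j-f_j\otimes f_i$, $1\le i<j\le q$. The sum of these values is

$$1-2m^Tm'+W\bullet W'+\sum_{i<j}(W_{ii}W'_{jj}+W_{jj}W'_{ii}-2W_{ij}W'_{ij})=1-2m^Tm'+\operatorname{tr}W\operatorname{tr}W'.$$

Hence $\widehat K\succeq0$ implies $m^Tm'\le1$. This is violated by $x=y=0$ and the matrix $V$ whose only nonzero entries are $V_{11}=V_{p+1,p+1}=1/\sqrt2$. That point satisfies KSOC by Example 2. □

From now on we take $p+q=\lceil2\sqrt n\rceil$ and $p-q\in\{0,1\}$. Then $pq\ge n$, and $p<n$ when $n\ge3$. The folded constraint has order $\lceil2\sqrt n\rceil^2$ and $O(n^2)$ variables.

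We next add the *Shor constraint*, which requires symmetric $X$ and $Y$ with

$$\begin{pmatrix}1&x^T&y^T\\x&X&V\\y&V^T&Y\end{pmatrix}\succeq0,\qquad \operatorname{tr}X=\operatorname{tr}Y=1.\tag{3}$$

Using $\operatorname{tr}X\le1$ and $\operatorname{tr}Y\le1$ instead gives the same set of $Z$.

**Theorem 2.** *The Shor constraint together with all RLT constraints has gap at most 3.*

*Proof.* Fix $S,T\in\mathcal G$ and use the notation (1). The first row of $S^{-1}$ lies in the interior of $\mathcal L$, and likewise for $T^{-1}$. After multiplying $(s,u)$ and $(t,v)$ by positive constants, which does not affect (2), we therefore have

$$s+\alpha^Tu=1,\qquad t+\beta^Tv=1$$

identically, where $\|\alpha\|<1$ and $\|\beta\|<1$. Let $R=(I-\alpha\alpha^T)^{1/2}$ and $R'=(I-\beta\beta^T)^{1/2}$. Then

$$s^2-\|u\|^2=1-2\alpha^Tu-\|Ru\|^2,\qquad t^2-\|v\|^2=1-2\beta^Tv-\|R'v\|^2,$$

and $st-(\alpha^Tu)(\beta^Tv)=1-\alpha^Tu-\beta^Tv$. For any orthogonal $n\times n$ matrix $O$ it follows that

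$$\tfrac12\left(s^2-\|u\|^2+t^2-\|v\|^2+\|Ru-OR'v\|^2\right)=st-u^TP^T(1\oplus O)P'v,\tag{4}$$

where

$$P=\begin{pmatrix}\alpha^T\\R\end{pmatrix},\qquad P'=\begin{pmatrix}\beta^T\\R'\end{pmatrix}.$$

Both $P$ and $P'$ have orthonormal columns, so $O_1P'=P$ for some orthogonal $O_1$. Choose $w$ with $\|w\|\in\{0,1\}$ so that $(I-2ww^T)O_1$ fixes the first coordinate vector. This orthogonal matrix has the form $1\oplus O$, and for this $O$,

$$P^T(1\oplus O)P'=I-2aa^T,\qquad a=P^Tw,\quad\|a\|\le1.$$

Substituting into (4) gives

$$\begin{aligned}3st-u^Tv={}&\tfrac12\left(s^2-\|u\|^2+t^2-\|v\|^2+\|Ru-OR'v\|^2\right)\\&+(s-a^Tu)(t+a^Tv)+(s+a^Tu)(t-a^Tv).\end{aligned}$$

The functions $s^2-\|u\|^2$ and $t^2-\|v\|^2$ are multiples of $1-\|x\|^2$ and $1-\|y\|^2$. The linearization of the first line is thus nonnegative by (3). The second line is the sum of two RLT constraints. □

Let $\mathcal F$ be the relaxation defined by (3) and $\widehat K\succeq0$. By Theorems 1 and 2 and Example 2, $\mathcal F$ implies KSOC and has gap at most 3. Its order is $\lceil2\sqrt n\rceil^2+2n+1=6n+O(\sqrt n)$.

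## 3 Lower bounds on the order

In this section we show that no relaxation of order $o(n^2)$ improves on the constant 3 by a fixed amount. We are not aware of an earlier superlinear lower bound for approximations of $\mathcal H$.

The first step is the standard passage from lifts to factorizations [6], in the semialgebraic form used by Scheiderer [14].

**Lemma 1.** *Let $\mathcal R$ have order $k$. There is a semialgebraic $(k+1)\times(k+1)$ matrix function $\Phi(x,y)$ on the product of the two balls such that, whenever $\mathcal R$ implies $f\ge0$, we have $f=\sum_l\|\Phi a_l\|^2$ there for finitely many constant vectors $a_l$.*

*Proof.* Let $L(Z,w)\succeq0$ be the LMI. Restrict $(Z,w)$ to the affine hull of the feasible set, and discard the kernel of $L$ at a relative interior point, which is common to all feasible points. The LMI is then strictly feasible. By conic duality, any implied inequality satisfies $F\bullet Z=A\bullet L(Z,w)+\mu$ on the feasible set, with $A\succeq0$ and $\mu\ge0$. Choose a feasible $w$ for each point $Z=(1,x^T)^T(1,y^T)$ as a semialgebraic function of $(x,y)$. Take $\Phi=(L\oplus1)^{1/2}$ and write $A\oplus\mu=\sum_la_la_l^T$. □

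Suppose that $\mathcal R$ implies all RLT constraints or has finite gap. Then it implies $st\ge0$ for all $S$ and $T$; in the second case, add (2) for $u$ and for $-u$. These functions span a space of dimension $(n+1)^2$, which by Lemma 1 lies in the span of the entries of $\Phi^T\Phi$. Hence $(k+1)(k+2)/2\ge(n+1)^2$, and so

$$k\ge n.\tag{5}$$

The order of the folded constraint is therefore optimal up to a constant factor.

To go further we reduce the problem to linear algebra. Put $d=n-1$. An *array* is a list $M=(M^1,\dots,M^\rho)$ of $d\times d$ matrices. For vectors $\xi,\eta$ and a matrix $C$, let $M(\xi,\eta)=(\xi^TM^c\eta)_c$ and $M(C)=(M^c\bullet C)_c$, both in $\mathbb{R}^\rho$. Call a finite family of arrays $(M_l)$ *multiplicative* if

$$\sum_l\|M_l(\xi,\eta)\|^2=\|\xi\|^2\|\eta\|^2\qquad\text{for all }\xi,\eta\in\mathbb{R}^d.\tag{6}$$

The idea of rescaling a factorization at a point where it is analytic comes from [14], where it is used to exclude lifts of any size. Here we keep track of the dimension of the limit.

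**Lemma 2.** *Let $\mathcal R$ have order $k$ and gap $\gamma<3$, and put $\delta=(3-\gamma)/(1+\gamma)$. There is a linear space $\mathcal E$ of arrays, of dimension at most $k+1$, such that for every $d\times d$ matrix $C$ some multiplicative family in $\mathcal E$ satisfies*

$$\sum_l\|M_l(C)\|^2\ge\delta^2\|C\|_*^2.\tag{7}$$

*Proof.* For $\xi\in\mathbb{R}^d$ let $\nu(\xi)=(1+\|\xi\|^2,\,1-\|\xi\|^2,\,2\xi^T)^T$. Then $\nu(\xi)=(1+\|\xi\|^2)(1,x(\xi)^T)^T$ for a unit vector $x(\xi)$. Let $\mathcal V$ be the space of functions

$$(\xi,\eta)\mapsto\sqrt{(1+\|\xi\|^2)(1+\|\eta\|^2)}\ \Phi(x(\xi),x(\eta))\,a,\qquad a\in\mathbb{R}^{k+1}.$$

Semialgebraic functions are analytic on a dense open set [2]. We may therefore restrict $\mathcal V$ to a ball around a point $\zeta_0=(\xi_0,\eta_0)$ on which all its elements are given by convergent power series.

By Gaussian elimination on Taylor coefficients, ordered by degree, $\mathcal V$ has a basis of at most $k+1$ functions $\phi_i$ whose lowest-degree homogeneous terms $\pi_i$ are linearly independent. As $\epsilon\downarrow0$,

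$$\phi_i^\epsilon(\zeta):=\epsilon^{-\deg\pi_i}\phi_i(\zeta_0+\epsilon\zeta)\to\pi_i(\zeta)$$

uniformly on $\|\zeta\|\le1$. Let $\mathcal E$ be spanned by the parts of the $\pi_i$ that are bilinear in $(\xi,\eta)$, viewed as arrays with $\rho=k+1$.

Fix an orthogonal $d\times d$ matrix $U$. The entries of $\nu$ form a basis for the span of $1,\xi_1,\dots,\xi_d,\|\xi\|^2$. Hence for each $\epsilon>0$ there are matrices $S$ and $T$ with

$$S\nu(\xi_0+\epsilon\xi)=\epsilon\,\nu(\xi),\qquad T\nu(\eta_0+\epsilon\eta)=\epsilon\,(1\oplus(-1)\oplus U)\,\nu(\eta).$$

Since $\nu(\xi)^TJ\nu(\xi')=2\|\xi-\xi'\|^2$, both preserve $J$. They map the vectors $\nu$ into $\mathcal L$, so they belong to $\mathcal G$. Apply Lemma 1 to $\gamma st-u^Tv$ for this pair. For small $\epsilon$ we obtain $A^\epsilon\succeq0$ such that, on $\|\zeta\|\le1$ with $\zeta=(\xi,\eta)$,

$$\sum_{i,j}A^\epsilon_{ij}\,\phi_i^\epsilon(\zeta)^T\phi_j^\epsilon(\zeta)=f_U(\zeta),$$

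where

$$f_U=(\gamma+1)(1+\|\xi\|^2\|\eta\|^2)+(\gamma-1)(\|\xi\|^2+\|\eta\|^2)-4\xi^TU\eta.\tag{8}$$

Integrate this identity over the unit ball. The Gram matrix of the $\phi_i^\epsilon$ converges to that of the $\pi_i$, which is positive definite, so $A^\epsilon$ stays bounded. Passing to a limit point gives a polynomial identity $f_U=\sum_l\|P_l\|^2$ with $P_l\in\operatorname{span}\{\pi_i\}$.

Leading terms in a sum of squares cannot cancel, so each $P_l$ has degree at most one in $\xi$ and at most one in $\eta$. Stack the $P_l$ into a single vector

$$b+\Lambda\xi+\Lambda'\eta+M(\xi,\eta),$$

where $M$ is the concatenation of arrays $M_l\in\mathcal E$. Comparing its squared norm with (8), in each bidegree, gives

$$\|b\|^2=\gamma+1,\qquad\Lambda^T\Lambda=\Lambda'^T\Lambda'=(\gamma-1)I,\qquad\|M(\xi,\eta)\|^2=(\gamma+1)\|\xi\|^2\|\eta\|^2,$$

$$b^TM(\xi,\eta)=-2\xi^TU\eta-(\Lambda\xi)^T\Lambda'\eta.$$

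Given $C$, take a full singular value decomposition $C=\sum_i\sigma_i\xi^i(\eta^i)^T$ and choose $U=\sum_i\xi^i(\eta^i)^T$. Then $-b^TM(\xi^i,\eta^i)\ge2-(\gamma-1)=3-\gamma$ for every $i$, and therefore

$$\sqrt{\gamma+1}\,\|M(C)\|\ge(3-\gamma)\|C\|_*.$$

The family $(M_l/\sqrt{\gamma+1})$ satisfies (6) and (7). □

Equation (8) explains the constant 3. Its middle term can absorb $-4\xi^TU\eta$ exactly when $\gamma\ge3$. For smaller $\gamma$ the bilinear parts must contribute, and we will show that a small space $\mathcal E$ cannot do so for a random $C$.

Let $\operatorname{row}(M)$ be the $d\times d\rho$ matrix with blocks $M^c$ side by side, and $\operatorname{col}(M)$ the $d\rho\times d$ matrix with these blocks stacked. Put $\|M\|_F=\|\operatorname{row}(M)\|_F$. For $\theta>0$ define a norm on arrays by

$$\|M\|_\theta=\min\left\{\theta\|\operatorname{row}(M')\|+\theta\|\operatorname{col}(M'')\|+\|M'''\|_F:\ M=M'+M''+M'''\right\}.$$

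Row and column decompositions of this kind are familiar from the noncommutative Khintchine inequality [13]. The splitting in the next proof was suggested by the operator form of weak monotonicity of quantum entropy [11]. Neither result is needed.

**Lemma 3.** *Let $(M_l)$ be multiplicative and let $M=\sum_lg_lM_l$, with independent standard normal $g_l$. Then $\mathbb E\|M\|_F^2=d^2$ and $\mathbb E\|M\|_\theta^2\le5\theta d^{3/2}$.*

*Proof.* Summing (6) over coordinate vectors $\eta$, or over coordinate vectors $\xi$, gives

$$\sum_{l,c}M_l^c(M_l^c)^T=dI,\qquad\sum_{l,c}(M_l^c)^TM_l^c=dI.\tag{9}$$

Taking traces proves the first claim.

Let $R_l=\operatorname{row}(M_l)$ and $\Sigma=\sum_lR_l^TR_l$. Let $v_j$ be orthonormal eigenvectors of $\Sigma$ for all of its eigenvalues $\lambda_j>d$, with blocks $v_j^c\in\mathbb{R}^d$, and put $\Pi=\sum_jv_jv_j^T$. Define arrays $N_l$ by $\operatorname{row}(N_l)=R_l\Pi$, and set

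$$P_l=R_l(I-\Pi)=\operatorname{row}(M_l-N_l),\qquad Q_l=\operatorname{col}(N_l).$$

We claim that

$$\sum_lP_lP_l^T,\quad\sum_lP_l^TP_l,\quad\sum_lQ_l^TQ_l,\quad\sum_lQ_lQ_l^T\quad\text{are all}\ \preceq dI.\tag{10}$$

The first bound follows from (9) and the second from the choice of $\Pi$. The third matrix is the sum of the diagonal blocks of $\Pi\Sigma\Pi\preceq\Sigma$, so (9) gives

$$\sum_lQ_l^TQ_l=\sum_{j,c}\lambda_jv_j^c(v_j^c)^T\preceq dI.$$

For the fourth, let $z$ have blocks $z^c\in\mathbb{R}^d$. Then $Q_l^Tz=\sum_{j,c}(v_j^TR_l^Tz^c)\,v_j^c$. The third bound says that the matrix with columns $\sqrt{\lambda_j}\,v_j^c$ has norm at most $\sqrt d$. Hence

$$\|Q_l^Tz\|^2\le d\sum_{j,c}\frac{(v_j^TR_l^Tz^c)^2}{\lambda_j}\le\sum_c\|R_l^Tz^c\|^2.$$

Summing over $l$ and using (9) completes the proof of (10).

Put $P=\sum_lg_lP_l$ and $Q=\sum_lg_lQ_l$. The Gaussian fourth moment formula, with $\operatorname{tr}(B^2)\le\|B\|_F^2$ applied to $B=P_lP_m^T$, gives

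$$\mathbb E\|PP^T\|_F^2\le\Big\|\sum_lP_lP_l^T\Big\|_F^2+2\Big\|\sum_lP_l^TP_l\Big\|_F^2\le3d\sum_l\|P_l\|_F^2.$$

The same holds for $Q$. Since $\sum_l(\|P_l\|_F^2+\|Q_l\|_F^2)=d^2$,

$$\mathbb E\left(\|PP^T\|_F+\|QQ^T\|_F\right)^2\le6d^3.$$

Now truncate the singular values of $P$ and $Q$ at a level $\tau>0$. Because $\sigma-\tau\le\sigma^2/(4\tau)$, the parts removed have Frobenius norms at most $\|PP^T\|_F/(4\tau)$ and $\|QQ^T\|_F/(4\tau)$. Use the truncated matrices as $\operatorname{row}(M')$ and $\operatorname{col}(M'')$, and put the rest in $M'''$. This gives

$$\left(\mathbb E\|M\|_\theta^2\right)^{1/2}\le2\theta\tau+\frac{\sqrt6\,d^{3/2}}{4\tau}.$$

Minimizing over $\tau$ yields $\mathbb E\|M\|_\theta^2\le2\sqrt6\,\theta d^{3/2}\le5\theta d^{3/2}$. □

The next proof uses the following standard facts; see for example [16].

- The unit ball of a normed space of dimension at most $\kappa$ contains a $\frac14$-net of at most $9^\kappa$ points.
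- For $m$ centered normal variables with variances at most $\sigma^2$, the expected largest absolute value is at most $\sigma\sqrt{2\ln(2m)}$.
- A $d\times d$ matrix $C$ with independent standard normal entries has $\mathbb E\|C\|\le2\sqrt d$ and $\operatorname{Var}\|C\|\le1$.

**Lemma 4.** *Let $\mathcal E$ be a space of arrays of dimension at most $\kappa$, where $\kappa\ge1$. Suppose that for every $C$ some multiplicative family in $\mathcal E$ satisfies (7). Then $\delta\le28(\kappa/d^2)^{1/8}$.*

*Proof.* Take $\theta=\sqrt{\kappa/d}$. For $d\times d$ matrices $C$ and $D$ define

$$B_{C,D}(M,N)=\sum_c\operatorname{tr}(C^TM^cD^TN^c),$$

$$\Gamma(C,D)=\max\{|B_{C,D}(M,N)|:\ M,N\in\mathcal E,\ \|M\|_\theta\le1,\ \|N\|_F\le1\}.$$

We first show that, for independent standard normal matrices $C$ and $D$,

$$\mathbb E\,\Gamma(C,D)\le34d.\tag{11}$$

Choose $\frac14$-nets in the two unit balls of $\mathcal E$. Then $\Gamma$ is at most twice the maximum of $|B_{C,D}|$ over at most $81^\kappa$ fixed pairs $(M,N)$. For each such $M$ fix a decomposition attaining $\|M\|_\theta$. We have

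$$B_{C,D}(M',N)=C\bullet\sum_c(M')^cD^TN^c,\qquad B_{C,D}(M'',N)=D\bullet\sum_cN^cC^T(M'')^c.$$

Given $D$, the first of these is centered normal with standard deviation at most $\|\operatorname{row}(M')\|\,\|D\|\,\|N\|_F\le\|D\|/\theta$. Given $C$, the second is centered normal with standard deviation at most $\|C\|/\theta$. Finally, $|B_{C,D}(M''',N)|\le\|C\|\|D\|$. Therefore

$$\mathbb E\,\Gamma\le2\left(2\sqrt{2\kappa\ln162}\cdot\frac{2\sqrt d}{\theta}+4d\right)\le34d.$$

Next, for a multiplicative family in $\mathcal E$, let $\psi(C,D)=\sum_lB_{C,D}(M_l,M_l)$. This is a symmetric bilinear form. It equals $\mathbb E\,B_{C,D}(M,M)$ for the random array $M\in\mathcal E$ of Lemma 3. That lemma and the Cauchy–Schwarz inequality give, for all $C$ and $D$,

$$|\psi(C,D)|\le\sqrt5\,\kappa^{1/4}d^{3/2}\,\Gamma(C,D).\tag{12}$$

Comparing coefficients in (6) gives

$$\sum_{l,c}\left[(M_l^c)_{ij}(M_l^c)_{i'j'}+(M_l^c)_{ij'}(M_l^c)_{i'j}\right]=\begin{cases}2&\text{if }i=i'\text{ and }j=j',\\0&\text{otherwise.}\end{cases}$$

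Multiplying by $C_{ij}C_{i'j'}$ and summing, we obtain

$$\sum_l\|M_l(C)\|^2=2\|C\|_F^2-\psi(C,C).\tag{13}$$

Now fix $C$, choose a family satisfying (7), and let $D$ be standard normal. Then $\mathbb E_D\psi(D,D)=\sum_l\|M_l\|_F^2=d^2$. By symmetry, $\psi(D,D)-\psi(C,C)=\psi(D+C,D-C)$. Combining these facts with (7), (12) and (13),

$$\delta^2\|C\|_*^2\le2\|C\|_F^2-d^2+\sqrt5\,\kappa^{1/4}d^{3/2}\,\mathbb E_D\Gamma(D+C,D-C).$$

This inequality no longer involves the family, so we may average it over a standard normal $C$ independent of $D$. The matrices $(D\pm C)/\sqrt2$ are then independent and standard normal, and (11) gives

$$\delta^2\,\mathbb E\|C\|_*^2\le d^2+68\sqrt5\,\kappa^{1/4}d^{5/2}\le154\,\kappa^{1/4}d^{5/2}.$$

From $\|C\|_F^2\le\|C\|_*\|C\|$, $\mathbb E\|C\|^2\le5d$ and the Cauchy–Schwarz inequality we get $\mathbb E\|C\|_*^2\ge d^3/5$. Hence $\delta^2\le770(\kappa/d^2)^{1/4}$. □

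**Theorem 3.** *For $n\ge2$, every relaxation of order $k\ge1$ has gap at least $3-150(k/n^2)^{1/8}$.*

*Proof.* We may assume that the gap $\gamma$ is less than 3. Apply Lemmas 2 and 4 with $\kappa=k+1\le2k$ and $d=n-1\ge n/2$. Then

$$3-\gamma\le4\delta\le112\,(8k/n^2)^{1/8}\le150\,(k/n^2)^{1/8}.\qquad\square$$

Combining Theorem 3 with Example 3, the bound (5) and the relaxation $\mathcal F$ determines the required order up to constants.

**Corollary 1.** *Let $k(n,\gamma)$ be the least order of a relaxation with gap at most $\gamma$, where $n\ge2$. Then*

$$\left(\frac{3-\gamma}{150}\right)^8n^2\le k(n,\gamma)\le n^2\qquad\text{if }1\le\gamma<3,$$

$$n\le k(n,\gamma)\le\lceil2\sqrt n\rceil^2+2n+1\qquad\text{if }3\le\gamma<\infty.$$

The KSOC constraint has quadratic order, so Theorem 3 does not apply to it usefully. However, the relaxation "Shor plus KSOC" contains $\mathcal F$, which has linear order. Its gap therefore lies between $3-O(n^{-1/8})$ and 3, as does the gap of "Shor plus SOC-RLT".

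## 4 The two-trust-region subproblem

In this section we return to the application in [1], the two-trust-region subproblem (TTRS)

$$\min\{x^TQx+c^Tx:\ \|x\|\le1,\ \|A(x-h)\|\le1\},$$

where $A$ is $n\times n$. Its Shor relaxation uses a matrix $X\succeq xx^T$ in place of $xx^T$. With

$$y=A(x-h),\qquad V=(X-xh^T)A^T,$$

our $K(Z)$ is the matrix $K(x,X)$ of [1].

By Theorem 1, adding $\widehat K\succeq0$ to the Shor relaxation gives a bound that is at least as good as the bound from all KSOC cuts, and hence from all SOC-RLT cuts. The bound comes from a single semidefinite program, whose LMIs have orders $n+1$ and $\lceil2\sqrt n\rceil^2$. Table 1 compares the sizes involved. The dimensions 5, 10 and 20 are those of the test problems in [1].

**Table 1:** Orders of the three constraints

| $n$ | KSOC | Exact LMI for $\mathcal H$ | Folded KSOC | $(p,q)$ | New variables in folded KSOC |
|---|---|---|---|---|---|
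| 5 | 36 | 25 | 25 | (3, 2) | 28 |
| 10 | 121 | 100 | 49 | (4, 3) | 135 |
| 20 | 441 | 400 | 81 | (5, 4) | 459 |
| 100 | 10201 | 10000 | 400 | (10, 10) | 13824 |

We have not tested the folded constraint numerically, and we do not claim that it strictly improves the bound on the instances of [1]. The gap is a worst-case ratio for the inequalities (2), so Theorem 3 does not bound the additive error for a given objective. We have not tried to optimize the constant or the exponent in that theorem. The exact rate at which $k(n,\gamma)/n^2$ decreases as $\gamma\uparrow3$ remains open.
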